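\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\dL}{\textsf{dL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\dom}{\,\&\,}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\At}{At}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\title{Equational Safety with Uninterpreted Smooth Functions:\\
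Completeness in Each Dimension and\\ the Decision Problem for All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies equational safety formulas of \emph{differential dynamic logic} (\dL) with polynomial arithmetic, \emph{uninterpreted smooth functions} and their derivatives.
Preconditions are quantifier-free and postconditions are positive combinations of equations.
Programs may contain loops and differential equations, but equations occur only negatively in their tests and evolution domains.
The uniform substitution calculus, extended by a chain rule for derivative symbols and one uniqueness axiom, is shown to be complete for these formulas, with no oracle beyond real arithmetic.
Their validity is decidable and coincides with validity of all polynomial instances.
For formulas over vectors of unspecified dimension, even validity \emph{in all dimensions at once} is decidable, provided that no scalar term contains a vector term.
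Allowing inner products makes that problem undecidable, although each dimension remains decidable.
The proofs rest on a basis theorem for generic functions and on the fact that formal solutions of differential equations preserve genericity.
\end{abstract}

\section{Introduction}

\emph{Differential dynamic logic} (\dL) \cite{P08} specifies and verifies hybrid systems that are written as programs with assignments, tests, loops and differential equations.
Platzer's \emph{uniform substitution calculus} \cite{P17} states each reasoning principle of \dL{} as one formula with uninterpreted symbols and obtains its uses by substitution.
A new principle can then be added to a prover without enlarging the trusted core, as long as its formula has a proof.

Two questions remain.
First, which valid principles have a proof?
The completeness theorem of \cite{P17} is relative to an oracle as expressive as \dL{} itself.
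Second, how can a principle about \emph{systems} of differential equations be checked?
It is still an infinite family of formulas, one for each dimension.
For example,
\begin{equation}\label{eq:example}
\begin{aligned}
y=h(x)\land v=f(x)\to\big[\big(&\{x'=f(x),\,y'=dh(x;v),\,v'=df(x;v)\}\\
&\cup(x:=y;\,y:=h(x);\,v:=f(x))\big)^*\big]\,y=h(x)
\end{aligned}
\end{equation}
is valid for every $n$ and all smooth $f,h:\R^n\to\R^n$, where $df(x;v)$ is the derivative of $f$ at $x$ in direction $v$.

This article answers both questions for \emph{equational safety formulas} such as \eqref{eq:example}.
These have quantifier-free preconditions, equations in postconditions, and disequations in tests and evolution domains (Def.~\ref{def:formulas}).
\begin{enumerate}
\item In each fixed dimension, such a formula is valid iff all its polynomial instances are valid, iff it is provable once a chain rule and one uniqueness axiom are added to the calculus (Theorem~\ref{thm:complete}).
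Every sound schema of this shape is therefore a derived axiom.
\item Validity in all dimensions at once is decidable if no scalar term contains a vector term (Theorem~\ref{thm:decide}).
This includes decidability in each fixed dimension, where vectors are lists of scalars and the proviso is void.
\item With inner products, validity in all dimensions is $\Pi^0_1$-complete (Theorem~\ref{thm:undecidable}).
The restrictions on preconditions, postconditions, tests and domains cannot be dropped either (Proposition~\ref{prop:limits}).
\end{enumerate}

The closest earlier result is due to Platzer and Tan \cite{PT18}, who decide equational safety of \emph{polynomial} hybrid programs of a fixed dimension by \dL{} proofs.
Its discrete predecessor is due to M\"uller-Olm and Seidl \cite{MS04}.
Both compute weakest preconditions until an ascending chain of ideals stabilizes.
This fails with even one function symbol.
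The formula
\begin{equation}\label{eq:chain}
[(s_1:=s_1+1;\,s_2:=s_2+1)^*]\;g(s_1)=g(s_2)
\end{equation}
is equivalent to the conjunction of all equations $g(s_1+m)=g(s_2+m)$, and to no finite part of it.
Differential equations add a further obstacle, since a smooth function need not vanish when all its derivatives at a point do.
The later completeness theorems in \cite{PT20,PQ24,PP26} concern polynomials or fixed functions such as Noetherian functions, again in a fixed dimension.

For discrete programs with uninterpreted functions, equational assertions are decidable without arithmetic \cite{MRS05} and, when conditionals are nondeterministic, with linear arithmetic \cite{GT06}.
Gulwani and Tiwari \cite{GT06} strengthen weakest preconditions by unifiers without losing precision, and the presentations used below play a similar role.
With equality tests, verification is undecidable except for restricted classes of programs \cite{MMV19}.
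Without programs, Plotkin \cite{Plo20} axiomatizes the identities of partial differentiation, Ratschan \cite{Rat23} decides quantifier-free formulas about smooth functions, and Solovay, Arthan and Harrison \cite{SAH} decide first-order properties of inner product spaces in all dimensions.

The approach taken here is to count coincidences.
A quantifier-free precondition can force only boundedly many algebraic relations among function values.
In structures that obey such a bound, every set of equations is equivalent to a finite subset.
The counting is Hrushovski's predimension method \cite{Hru93}, which Zilber \cite{Zil02} applied to a generic function with derivatives.
Two further steps make it work for hybrid programs.
Formal solutions of differential equations obey the same bound, a statement in the spirit of Ax's theorem \cite{Ax71}.
And these solutions have finite descriptions that do not mention the dimension and whose invariance can be checked effectively.

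Section~\ref{sec:logic} defines the logic and Section~\ref{sec:generic} develops generic structures.
Section~\ref{sec:axioms} proves soundness and completeness in each dimension, and Section~\ref{sec:all} treats all dimensions at once.
The lemmas are proved in Appendix~\ref{app:proofs}.

\section{Dimension-Free Differential Dynamic Logic}\label{sec:logic}

This section defines the equational safety fragment of \dL{} with a second sort for vectors.

\subsection{Syntax}

There are scalar variables $s$ and vector variables $x,y$. The letter $z$ stands for a variable of either sort, or for a list of them.
A \emph{scalar symbol} $g$ takes $l\geq0$ scalars to a scalar.
It comes with symbols $g_\mu$, $\mu\in\N^l$, for its partial derivatives, where $g_0$ is $g$.
A \emph{vector symbol} $f$ takes $l\geq0$ scalars and $k\geq0$ vectors to a vector.

\begin{definition}[Terms]\label{def:terms}
\emph{Scalar terms} $a,b$ and \emph{vector terms} $u,v$ are given by
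\begin{align*}
a,b&~::=~s\mid r\mid a+b\mid a\cdot b\mid g_\mu(a_1,\dots,a_l)\\
u,v&~::=~x\mid 0\mid u+v\mid a\cdot v\mid d^jf(p;w_1,\dots,w_j)
\end{align*}
where $r\in\Q$, $j\geq0$, and $p,w_1,\dots,w_j$ are tuples of $l$ scalar and $k$ vector terms.
Terms of the last form in either line are \emph{applications}.
\end{definition}

The term $d^jf(p;w_1,\dots,w_j)$ is the $j$-th derivative of $f$ at $p$ in the directions $w_i$.
Write $f(p)$ for $j=0$ and $df(p;w)$ for $j=1$.
In this grammar \emph{no scalar term contains a vector term}.
Differential symbols $z'$ occur only on the left of differential equations.

\begin{definition}[Equational safety formula]\label{def:formulas}
A \emph{positive formula} is built by $\land,\lor$ from equations $\theta=\eta$ between terms of the same sort.
\emph{Algebraic formulas} $P,Q$ and \emph{algebraic programs} $\alpha,\beta$ are given by
\begin{align*}
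P,Q&~::=~\theta=\eta\mid P\land Q\mid P\lor Q\mid[\alpha]P\\
\alpha,\beta&~::=~z:=\theta\mid{?\lnot Q}\mid z'=F\dom\lnot H\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*
\end{align*}
where $H$ is positive and $z'=F$ is a system of differential equations for variables of either sort, with terms as right-hand sides.
An \emph{equational safety formula} is $\Gamma\to P$, where $P$ is algebraic and $\Gamma$ is any Boolean combination of equations and scalar inequalities.
\end{definition}

The equation $1=0$ serves as false and as the empty disjunction. The domain $\lnot(1=0)$ is omitted.
The \emph{Lie derivative} $\Lie_F\theta$ along $z'=F$ sends each evolving variable to its right-hand side, and all other variables and numbers to $0$.
It obeys the sum and product rules and the chain rules
\begin{equation}\label{eq:chainrule}
\begin{aligned}
\Lie_F\,g_\mu(a)&=\textstyle\sum_i g_{\mu+e_i}(a)\cdot\Lie_Fa_i,\\
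\Lie_F\,d^jf(p;w)&=\textstyle d^{j+1}f(p;\Lie_Fp,w)+\sum_i d^jf(p;w_1,\dots,\Lie_Fw_i,\dots,w_j).
\end{aligned}
\end{equation}
For positive $A$, the formula $A^{(m)}$ replaces every equation $\theta=\eta$ of $A$ by $\bigwedge_{j\leq m}\Lie_F^j\theta=\Lie_F^j\eta$.

\subsection{Dynamic Semantics}

An \emph{interpretation in dimension $n\geq1$} lets vectors range over $\R^n$ and assigns a $C^\infty$ function to each symbol.
Derivative symbols denote the actual derivatives.
The interpretation is \emph{polynomial} if all these functions are real polynomials.
Programs and formulas have their usual meaning \cite{P17}.
In particular, $[\alpha]P$ says that $P$ is true after every run of $\alpha$, and $z'=F\dom\lnot H$ follows the solution for any duration throughout which $H$ is false.
A formula is \emph{uniformly valid} if it is true in all states, for all interpretations, in all dimensions.

A formula without vector terms is \emph{scalar}. It is an ordinary \dL{} formula, and uniform validity is then just validity.
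Writing vectors in coordinates turns an equational safety formula $\phi$ into a scalar one, its \emph{instance} $\phi_n$ in dimension $n$.
Vector assignments become sequences of assignments through auxiliary variables.

A formula is true in all polynomial interpretations iff it is valid whenever polynomials with fresh variables as coefficients are substituted for its symbols, and their derivatives for the derivative symbols.
This is soundness of the formula when read as an axiom schema.

\subsection{Unfolding}

Unrolling loops and taking Lie derivatives yields infinitely many quantifier-free conditions.

\begin{definition}[Unfolding]
The set $\cU(P)$ of positive formulas is defined by
\begin{align*}
\cU(\theta=\eta)&=\{\theta=\eta\}&\cU(P\lor Q)&=\{A\lor B:A\in\cU(P),\,B\in\cU(Q)\}\\
\cU(P\land Q)&=\cU(P)\cup\cU(Q)&\cU([\alpha]P)&=\cU_\alpha(\cU(P))
\end{align*}
where $\cU_\alpha$ acts on sets $\cS$ of positive formulas as follows:
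\begin{align*}
\cU_{z:=\theta}(\cS)&=\{A[\theta/z]:A\in\cS\}&\cU_{\alpha\cup\beta}(\cS)&=\cU_\alpha(\cS)\cup\cU_\beta(\cS)\\
\cU_{?\lnot Q}(\cS)&=\{B\lor A:B\in\cU(Q),\,A\in\cS\}&\cU_{\alpha;\beta}(\cS)&=\cU_\alpha(\cU_\beta(\cS))\\
\cU_{z'=F\dom\lnot H}(\cS)&=\{H\lor A^{(m)}:A\in\cS,\,m\in\N\}&\cU_{\alpha^*}(\cS)&=\textstyle\bigcup_{m\in\N}\cU_\alpha^m(\cS)
\end{align*}
\end{definition}

Each $\cU_\alpha$ commutes with unions. Sets of formulas are read as conjunctions.

\begin{lemma}[Unfolding]\label{lem:unfold}
In a polynomial interpretation, an algebraic formula $P$ is true in exactly the states that satisfy $\cU(P)$.
\end{lemma}

\section{Generic Structures}\label{sec:generic}

This section identifies a class of algebraic structures in which every unfolding is equivalent to a finite set.
Fix finitely many variables and finitely many symbols, with all their derivatives.
All terms below are over these.

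\subsection{Structures and Genericity}

A structure forgets that derivative symbols denote derivatives and retains only their multilinearity.

\begin{definition}[Structure]
A \emph{structure} consists of an integral domain $R\supseteq\Q$, a torsion-free $R$-module $M$, and
\begin{enumerate}
\item a value in $R$ or $M$ for each variable, according to its sort,
\item an arbitrary function $R^l\to R$ for each $g_\mu$,
\item an arbitrary symmetric $R$-multilinear map $d^jf(p;\cdot):(R^l\times M^k)^j\to M$ for each vector symbol $f$, each $j\geq0$ and each \emph{site} $p\in R^l\times M^k$.
\end{enumerate}
Write $K$ for the fraction field of $R$ and $V=K\otimes_RM$.
A \emph{field structure} has $R=K$.
An \emph{ordered structure} also has an ordering of the ring $R$.
\end{definition}

At each site, the multilinear maps extend to directions in $K^l\times V^k$.
A \emph{homomorphism} preserves all operations and the values of variables. It therefore preserves positive formulas.
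An interpretation together with a state is an ordered field structure.
The next lemma is routine; compare \cite{Rat23,SAH}.

\begin{lemma}[Quantifier-free formulas]\label{lem:qf}
For a quantifier-free formula with $N$ vector subterms, the following are equivalent and decidable:
it is true in all ordered structures;
it is uniformly valid;
it is true in all polynomial interpretations of dimension at most $\max(N,1)$.
Every valid scalar quantifier-free formula is provable from real arithmetic and the axioms of equality.
\end{lemma}

Coincidences are counted separately for the two sorts.
A \emph{scalar atom} is a triple $[g,p,\mu]$ with $p\in R^l$. Its value is $g_\mu(p)$.
For a $\Q$-subalgebra $S\subseteq R$, let $\At(S)$ be the set of scalar atoms with $p\in S^l$ and value in $S$.
For a subspace $U\subseteq V$, let
\[
\J(U)=\bigoplus_f\ \bigoplus_{p\in R^l\times(U\cap M)^k}\ \bigoplus_{j\geq0}\ \Sym^j(K^l\times U^k)
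\]
be the space of formal combinations of applications with arguments from $U$.
Evaluation is a linear map $\val:\J(U)\to V$. Put
\[
\Rel(U)=\{\xi\in\J(U):\val\xi\in U\}.
\]
A basis of $U$ induces a basis of each $K^l\times U^k$, and hence a basis of $\J(U)$.
Its elements are the \emph{vector atoms} $[f,p,\mu]$, where the multi-index $\mu$ says how often each basis direction occurs.

\begin{definition}[Genericity]
Let $c\in\N$. A structure is \emph{$c$-generic} if
\begin{align}
|\At(S)|&\leq\trdeg S+c&&\text{for all finitely generated $\Q$-subalgebras $S\subseteq R$,}\tag{G1}\\
\dim\Rel(U)&\leq\dim U+c&&\text{for all finite-dimensional subspaces $U\subseteq V$.}\tag{G2}
\end{align}
Here $\trdeg$ is the transcendence degree over $\Q$.
For sets of positive formulas, $\cS\models_c\cS'$ means that every $c$-generic field structure satisfying $\cS$ satisfies $\cS'$.
\end{definition}

Genericity does not depend on the values of the variables.

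\begin{example}[Counting coincidences]
Suppose that a $c$-generic structure satisfies $s_1\neq s_2$ and $N$ of the equations $g(s_1+m)=g(s_2+m)$ from \eqref{eq:chain}.
These equations form a forest on the, say, $N'$ atoms involved, which thus take at most $N'-N$ values.
By (G1), $N'\leq 2+(N'-N)+c$.
So any $c+3$ of the equations imply $s_1=s_2$, and with it all the others.
\end{example}

The $c$-generic field structures are the models of a recursively axiomatized first-order theory $T_c$, with the variables as constants.
Indeed, a failure of (G1) consists of $m>c$ distinct atoms such that every sublist of $m-c$ of their argument entries and values satisfies a nonzero rational polynomial.
One sentence excludes this for each choice of symbols and polynomials.
A failure of (G2) consists of $d$ independent vectors, finitely many distinct atoms over them, and $d+c+1$ independent coefficient rows whose values lie in the span of the vectors.
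One sentence excludes this for each $d$ and each choice of symbols and multi-indices.

\begin{lemma}[Fields]\label{lem:fields}
Every $c$-generic structure embeds into a $c$-generic field structure.
Hence $\cS\models_c\cS'$ implies that every $c$-generic structure satisfying $\cS$ satisfies $\cS'$.
\end{lemma}

\subsection{Formal Solutions}

Let $\fA$ be a field structure on $(K,V)$.
Taylor expansion extends its operations to the power series $(K[[t]],V[[t]])$:
\begin{equation}\label{eq:taylor}
d^jf(p;w)=\sum_{i\geq0}\frac1{i!}\,d^{i+j}f\big(p(0);\underbrace{p-p(0),\dots,p-p(0)}_{i},w\big).
\end{equation}
The multilinear maps on the right are expanded coefficientwise, and the $g_\mu$ are extended in the same way.
The derivative $d/dt$ obeys the rules \eqref{eq:chainrule}.
The value of a term modulo $t^m$ depends only on the variables modulo $t^m$.
So $z'=F$ has a unique power series solution that starts at the values in $\fA$ and keeps all other variables constant.
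The resulting structure $\fA_F$ is the \emph{formal solution}.
Setting $t=0$ is a homomorphism $\fA_F\to\fA$, and $d/dt$ acts on values of terms as $\Lie_F$.
Consequently, for positive $A$,
\begin{equation}\label{eq:solution}
\fA_F\models A\quad\text{iff}\quad\fA\models A^{(m)}\text{ for all }m.
\end{equation}

Distinct sites of $\fA_F$ can collide at $t=0$.
Relations among them then turn into equally many relations among higher derivatives, which is the reason for the following lemma.

\begin{lemma}[Generic solutions]\label{lem:solution}
If $\fA$ is a $c$-generic field structure, then $\fA_F$ is $c$-generic.
\end{lemma}

\begin{corollary}[Monotonicity]\label{cor:mono}
If $\cS\models_c\cS'$, then $\cU_\alpha(\cS)\models_c\cU_\alpha(\cS')$.
\end{corollary}
\begin{proof}
Use induction on $\alpha$. Assignments preserve genericity.
A field structure $\fA$ satisfies $\cU_{z'=F\dom\lnot H}(\cS)$ iff $\fA\models H$ or $\fA_F\models\cS$, by \eqref{eq:solution}.
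So Lemmas~\ref{lem:fields} and~\ref{lem:solution} settle differential equations.
The set $\cU_{?\lnot Q}(\cS)$ holds iff $\cU(Q)$ or $\cS$ does.
The other cases follow directly from the induction hypothesis.
\end{proof}

\subsection{Charts}

A finite description of a structure may need quantities that no term denotes.
After $y:=s\cdot x;\,s:=0$, for example, $y$ is a multiple of $x$ by a factor that has been erased.
Charts name such quantities by witnesses.
They are finitely described partial structures, which are completed freely as in Evans' construction \cite{Eva51}.

\begin{definition}[Chart]
A \emph{chart} $C$ consists of
\begin{enumerate}
\item a domain $S_0=\Q[\lambda_1,\dots,\lambda_e]/\mathfrak p$ and a free module $S_0^d$ with basis $u_1,\dots,u_d$,
\item a value in $S_0$ or $S_0^d$ for each variable,
\item a finite \emph{table} of scalar atoms with arguments in $S_0$, each with a value in $S_0$,
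\item a finite set of vector atoms over $S_0^d$, the \emph{pivots}, each with a value that is a formal $S_0$-linear combination of the $u_i$ and of non-pivot vector atoms over $S_0^d$.
\end{enumerate}
The formula $\chi_C$ says that there are scalars $\lambda_i$ and vectors $u_i$ such that the generators of $\mathfrak p$ vanish and all variables, table atoms and pivots have the stated values.
It does not require the $u_i$ to be independent.
\end{definition}

The \emph{free structure} $\fF_C$ on $(S,M)$ is built in countably many rounds.
Starting from $S_0$, each round adjoins one indeterminate for every scalar atom over the current ring that has no value yet, and makes it the value of that atom.
The union is $S$.
Starting from $S^d$, each round adjoins one basis vector for every non-pivot vector atom over the current module that has no value yet, and makes it the value of that atom.
The union is the free $S$-module $M$.
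Pivots have their stated values, and the maps $d^jf(p;\cdot)$ are extended multilinearly.

A chart is \emph{invariant} for $z'=F$ if $\fF_C$ has a \emph{derivation along $F$}.
This is a pair of additive maps $\partial:S\to K$ and $\partial:M\to V$ that satisfy the product rules and the chain rules \eqref{eq:chainrule}, and send the value of each variable $z$ to the value of $\Lie_Fz$.
Here $K$ and $V$ belong to $\fF_C$, so $\partial$ may have denominators.
Since $M$ is torsion-free, they do not affect the following conclusion.

\begin{lemma}[Charts]\label{lem:charts}
A structure satisfies $\chi_C$ iff there is a homomorphism from $\fF_C$ to it.
Given $z'=F$ and a positive $A$, the invariant charts $C$ with $\fF_C\models A$ can be enumerated effectively.
For each of them, $\chi_C$ implies all $A^{(m)}$ in every structure.
\end{lemma}

\begin{lemma}[Finite presentation]\label{lem:present}
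Let $\fA$ be a $c$-generic field structure.
There is a chart whose free structure embeds into $\fA$.
For every system $z'=F$ there is an invariant chart whose free structure embeds into $\fA_F$.
\end{lemma}

These lemmas supply the replacement for Hilbert's basis theorem.

\begin{theorem}[Basis theorem]\label{thm:basis}
Every set $\cS$ of positive formulas over the fixed variables and symbols has a finite subset $\cS_0$ with $\cS_0\models_c\cS$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:present}, every model of $T_c\cup\cS$ satisfies $\chi_C$ for some $C$ with $\fF_C\models\cS$.
By compactness, $T_c$ and some finite $\cS_0\subseteq\cS$ imply a finite disjunction of such $\chi_C$.
Each of them implies $\cS$ by Lemma~\ref{lem:charts}.
\end{proof}

Arbitrary interpretations are not generic.
But every state satisfying a precondition is a homomorphic target of a generic structure that satisfies it too.
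This determines the choice of $c$.

\begin{lemma}[Preconditions]\label{lem:pre}
Let $\Gamma$ be quantifier-free with at most $c$ applications, and let $\cS\models_cA$.
If $\Gamma\to B$ is uniformly valid for all $B\in\cS$, then $\Gamma\to A$ is uniformly valid.
\end{lemma}

\section{Differential Equation Axioms}\label{sec:axioms}

This section concerns scalar formulas, and hence any one fixed dimension.
There are no vector variables or vector symbols.

Write $\vdash$ for provability in the calculus of \cite{P17}, with its differential equation axioms for systems, first-order logic with equality and real arithmetic, and with two additions:
\begin{align*}
\text{Ch}\quad&\big(g_\mu(\theta_1,\dots,\theta_l)\big)'=\textstyle\sum_ig_{\mu+e_i}(\theta_1,\dots,\theta_l)\cdot(\theta_i)'\\
\text{DU}\quad&[x'=h(x)]\big(f(x)=h(x)\land p(x)\big)\to[x'=f(x)\dom q(x)]\,p(x)
\end{align*}
The \emph{chain rule} Ch defines the derivative symbols, as in \cite[Lemma~2.5]{PT20}.
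Uniform substitution is applied only to symbols that are not proper derivative symbols and have no proper derivative symbol occurring in the inference.
In the \emph{differential uniqueness} axiom DU, $x,f,h$ are lists of scalar variables and symbols, and $p,q$ are predicate symbols.
It permits replacing a right-hand side by another one that agrees with it along the new solution.
A related replacement principle for refinements appears in \cite{PP24}.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}
\begin{proof}
The base calculus is sound \cite{P17}.
The restriction on substitutions keeps their adjoint interpretations consistent with the derivative symbols that occur.
Axiom Ch is the chain rule of analysis.

For DU, assume its premise in some state. Let $\varphi:[0,r]\to\R^n$ solve $x'=f(x)$ from that state.
Let $\psi:[0,T)\to\R^n$ be the maximal solution of $x'=h(x)$ from the same state.
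By the premise, $\psi$ also solves $x'=f(x)$.
Smooth vector fields have unique solutions, so $\psi=\varphi$ wherever both are defined.
If $T\leq r$, then $\psi$ would be bounded, contradicting maximality.
Thus $\varphi(r)=\psi(r)$, which satisfies $p$.
\end{proof}

\subsection{Completeness}

For scalars, the witnesses of a chart can be chosen as terms.
Axiom DU then serves to rewrite the differential equation so that equal arguments are written identically.
After that, the differential ghost argument of Platzer and Tan \cite{PT18,PT20} applies.

\begin{lemma}[Equational presentation]\label{lem:equational}
Let $\fA$ be a $c$-generic field structure and let $\fB$ be $\fA$ or $\fA_F$.
There is a finite list $E_\fB$ of terms that vanish in $\fB$ such that $\vdash E_\fB=0\to A$ for every positive $A$ true in $\fB$.
For $\fB=\fA_F$ and every positive $H$, moreover,
\[
\vdash E_\fB=0\to[z'=F\dom\lnot H]\,E_\fB=0.
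\]
\end{lemma}

\begin{theorem}[Completeness]\label{thm:complete}
For a scalar equational safety formula $\Gamma\to P$, the following are equivalent:
\begin{enumerate}
\item it is valid,
\item it is true in all polynomial interpretations,
\item $\vdash\Gamma\to P$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound}, only the implication from 2 to 3 remains.
Let $c$ be the number of applications in $\Gamma$.
Simultaneous induction on formulas and programs shows:
\begin{enumerate}
\item[(a)] For each algebraic $Q$ there is a positive $B$ with $\cU(Q)\models_cB$ and $\vdash B\to Q$.
\item[(b)] For each algebraic $\alpha$ and positive $A$ there is a positive $B$ with $\cU_\alpha(\{A\})\models_cB$ and $\vdash B\to[\alpha]A$.
\end{enumerate}
Equations, $\land$, $\lor$ and $\cup$ are immediate.
For $z:=\theta$ take $A[\theta/z]$.
For $?\lnot Q$ take $B\lor A$, where $B$ comes from (a) for $Q$.
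For $[\alpha]Q$ and $\alpha;\beta$, apply the two induction hypotheses in succession, using Corollary~\ref{cor:mono} and the monotonicity of $[\alpha]$ that derives from G and K.

\emph{Differential equation $z'=F\dom\lnot H$.}
Let $\fA$ be a $c$-generic field structure satisfying all $A^{(m)}$.
Then $\fA_F\models A$ by \eqref{eq:solution}.
For $E=E_{\fA_F}$, Lemma~\ref{lem:equational} gives $\vdash E=0\to[z'=F\dom\lnot H]A$.
Setting $t=0$ shows $\fA\models E=0$.
By compactness, there are finitely many such lists $E_i$ with $\{A^{(m)}:m\in\N\}\models_c\bigvee_iE_i=0$.
Take $B=H\lor\bigvee_iE_i=0$.
For its first disjunct, axiom DI with postcondition $1=0$ proves $H\to[z'=F\dom\lnot H]\,1=0$, because its conditions hold vacuously outside the domain.

\emph{Loop $\alpha^*$.}
Let $\cS=\cU_{\alpha^*}(\{A\})$, so that $\cS=\{A\}\cup\cU_\alpha(\cS)$.
Every model $\fA$ of $T_c\cup\cS$ satisfies $E_\fA=0$.
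By compactness, there are finitely many such models $\fA_i$ with $\cS\models_cB$ for $B=\bigvee_iE_{\fA_i}=0$.
The induction hypothesis gives a positive $B'$ with $\cU_\alpha(\{B\})\models_cB'$ and $\vdash B'\to[\alpha]B$.
By Corollary~\ref{cor:mono}, $\cS\models_cA\land B'$.
So every $\fA_i$ satisfies $A\land B'$, and Lemma~\ref{lem:equational} gives $\vdash B\to A\land B'$.
Hence $\vdash B\to[\alpha]B$ and $\vdash B\to A$.
Axiom I with G and K derives $B\to[\alpha^*]A$.

Finally take $B$ from (a) for $P$.
By condition 2 and Lemmas~\ref{lem:unfold} and~\ref{lem:qf}, $\Gamma\to A$ is valid for all $A\in\cU(P)$.
So $\Gamma\to B$ is valid by Lemma~\ref{lem:pre} and provable by Lemma~\ref{lem:qf}.
Thus $\vdash\Gamma\to P$.
\end{proof}

The proof shows that quantifier-free positive loop invariants always suffice, even though weakest preconditions such as \eqref{eq:chain} are infinite conjunctions.

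\section{All Dimensions at Once}\label{sec:all}

Theorem~\ref{thm:complete} handles the instances $\phi_n$ one at a time.
This section decides the whole family and shows where that becomes impossible.

\subsection{Decidability}

\begin{theorem}[Decidability in all dimensions]\label{thm:decide}
Uniform validity is decidable for equational safety formulas over the terms of Def.~\ref{def:terms}, in which no scalar term contains a vector term.
More precisely, from an algebraic $P$ and $c\in\N$ one can compute a positive formula $P^c$ such that, for every quantifier-free $\Gamma$ with at most $c$ applications over the fixed variables and symbols,
\[
\Gamma\to P\text{ is uniformly valid}\quad\text{iff}\quad\Gamma\to P^c\text{ is uniformly valid.}
\]
\end{theorem}
\begin{proof}
Write $\equiv_c$ for $\models_c$ in both directions.
By simultaneous recursion, compute positive formulas $P^c\equiv_c\cU(P)$ and $A_\alpha\equiv_c\cU_\alpha(\{A\})$.
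Equations are left unchanged, $\land$ and $\lor$ are treated componentwise, and
\begin{gather*}
([\alpha]P)^c=(P^c)_\alpha,\qquad A_{z:=\theta}=A[\theta/z],\qquad A_{?\lnot Q}=Q^c\lor A,\\
A_{\alpha\cup\beta}=A_\alpha\land A_\beta,\qquad A_{\alpha;\beta}=(A_\beta)_\alpha.
\end{gather*}
These are correct by Corollary~\ref{cor:mono}.

\emph{Differential equation $z'=F\dom\lnot H$.}
Search for a number $m$, finitely many invariant charts $C_i$ with $\fF_{C_i}\models A$, and a first-order proof from $T_c$ of
\begin{equation}\label{eq:cover}
A^{(m)}\to\textstyle\bigvee_i\chi_{C_i}.
\end{equation}
Return $H\lor A^{(m)}$.
By Lemma~\ref{lem:charts} the search is effective, and \eqref{eq:cover} gives $A^{(m)}\models_cA^{(j)}$ for all $j$.
So the result is correct.

To see that the search ends, let $\fA$ be a model of $T_c$ and all $A^{(j)}$.
By Lemma~\ref{lem:present}, the free structure of some invariant chart $C$ embeds into $\fA_F$.
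Then $\fF_C\models A$ by \eqref{eq:solution}.
Composing the embedding with $t\mapsto0$ shows $\fA\models\chi_C$.
Compactness and completeness of first-order logic now give a proof of some formula \eqref{eq:cover}.

\emph{Loop $\alpha^*$.}
Put $A_0=A$ and $A_{i+1}=A\land(A_i)_\alpha$.
By Corollary~\ref{cor:mono}, $A_i\equiv_c\bigcup_{m\leq i}\cU^m_\alpha(\{A\})$.
Search for an $i$ and a proof of $A_i\to A_{i+1}$ from $T_c$.
One exists by Theorem~\ref{thm:basis}.
For any such $i$, Corollary~\ref{cor:mono} gives $A_j\equiv_cA_i$ for all $j\geq i$.
Return $A_i$.

It remains to prove the stated equivalence.
By Theorem~\ref{thm:complete} for each instance, $\Gamma\to P$ is uniformly valid iff it is true in all polynomial interpretations of all dimensions.
By Lemmas~\ref{lem:unfold} and~\ref{lem:qf}, this holds iff $\Gamma\to A$ is uniformly valid for all $A\in\cU(P)$.
By Lemma~\ref{lem:pre}, used in both directions, that holds iff $\Gamma\to P^c$ is uniformly valid.
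The last condition is decidable by Lemma~\ref{lem:qf}.
\end{proof}

\subsection{Limits}

A single linear functional on vectors is enough to defeat Theorem~\ref{thm:decide}.
The three-term recurrence of Lanczos \cite{Lan50} can then create arbitrarily many orthogonality relations with a fixed number of variables.

\begin{theorem}[Inner products]\label{thm:undecidable}
Extend the scalar terms by inner products $\langle u,v\rangle$, or by the terms $dh(u;v)$ for one scalar-valued symbol $h$ with a vector argument.
Then uniform validity of equational safety formulas is $\Pi^0_1$-complete, even without differential equations.
\end{theorem}
\begin{proof}
Each instance $\phi_n$ is still a scalar equational safety formula, so its validity is decidable. Hence the problem is in $\Pi^0_1$.
For hardness, reduce non-halting of two-counter machines started at zero \cite{Min67}.

Let $b$ be a vector variable that is never written.
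Put $Tv=df(b;v)$, and let $\ell(v)$ be $\langle b,v\rangle$ or $dh(b;v)$.
Both $T$ and $\ell$ are linear in every interpretation.
Say that $v$ has \emph{order at least $m$} if $\ell(T^iv)=0$ for all $i<m$.
Let $\mathrm{elim}(v,w,a)$ be the program
\begin{align*}
&v_1:=v;\ w_1:=w;\ j:=a;\ (?j\neq0;\ j:=j-1;\ v_1:=Tv_1;\ w_1:=Tw_1)^*;\\
&?\ell(v_1)\neq0;\ w:=\ell(v_1)\cdot w-\ell(w_1)\cdot v.
\end{align*}
Suppose that $a\in\N$ and that $v,w$ have order at least $a$.
The loop runs at most $a$ times, and the last test fails if it runs fewer times.
So after every run, $w$ has order at least $a+1$.

Each counter is stored in a scalar variable $s$ and vector variables $x,y$, with these operations:
\begin{align*}
\text{increment:}\quad&w:=Tx;\ \mathrm{elim}(y,w,s);\ \mathrm{elim}(x,w,s+1);\ y:=x;\ x:=w;\ s:=s+1\\
\text{decrement:}\quad&?s\neq0;\ s:=s-1;\ x:=Tx;\ y:=Ty\\
\text{zero test:}\quad&?\ell(y)\neq0
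\end{align*}
From the precondition $s=0\land\ell(x)=0$, they maintain that $s\in\N$, that $y$ has order at least $s$, and that $x$ has order at least $s+1$.
So the zero test succeeds only if $s=0$.

The control state is a scalar $q\in\{1,\dots,N\}$, initially $1$, with halting state $N$.
The test for state $i$ is $?\prod_{r\neq i}(q-r)\neq0$.
Repeat the choice among all transitions, with postcondition $\prod_{r<N}(q-r)=0$.
In every interpretation each run follows the machine.
Thus the formula is uniformly valid if the machine does not halt.

Conversely, suppose it halts after $m$ steps.
Take $n=m+3$ and the standard basis $e_0,\dots,e_{n-1}$, with $e_{-1}=e_n=0$.
Interpret $f$ as the linear map $Te_i=e_{i-1}+e_{i+1}$, and make $\ell$ the coordinate of $e_0$.
Then $\ell(T^je_i)=0$ for $j<i$, and $\ell(T^ie_i)=1$.
Start with $x=e_1$ and $y=e_0$.
After $i$ increments and $j$ decrements, $x=T^je_{i+1}$, $y=T^je_i$ and $s=i-j$.
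Indeed, in an increment both final tests see the value $1$, the first elimination yields $w=Tx-y=T^je_{i+2}$, and the second leaves $w$ unchanged.
When $s=0$, the zero test sees $\ell(T^ie_i)=1$.
So the halting state is reached, and the formula is false in dimension $n$.
\end{proof}

The other restrictions are needed already for scalar formulas.
The first two cases below are standard.
The last two use a singular differential equation that Denef and Lipshitz \cite{DL84} use for power series, following Singer.

\begin{proposition}[Other restrictions]\label{prop:limits}
The valid scalar formulas are not recursively enumerable if Def.~\ref{def:formulas} is extended by any one of the following:
equations as tests, inequalities as postconditions, equations in evolution domains, or universal quantifiers in preconditions.
\end{proposition}
\begin{proof}
The integer polynomials $\pi(s_1,\dots,s_k)$ without a zero in $\N^k$ are not recursively enumerable \cite{Mat93}.
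Let $\alpha$ set all $s_i$ to $0$ and then increment them arbitrarily often.
Let $D$ be $\bigwedge_i t\cdot\dot g_i(t)=s_i\cdot g_i(t)$, where $\dot g_i$ is the derivative symbol of a unary symbol $g_i$.
Each of the formulas
\begin{gather*}
[\alpha;?\pi=0]\,1=0,\qquad[\alpha]\,\pi^2\geq1,\qquad
t=0\land\pi=0\to[t'=1\dom D]\,\textstyle\prod_ig_i(t)=0,\\
\pi=0\land\forall t\,D\to\textstyle\prod_ig_i(1)=0
\end{gather*}
is valid iff $\pi$ has no such zero.
This is clear for the first two.
For the others, suppose that $D$ holds on $[0,r]$ and $g_i(r)\neq0$.
If $r=0$, then $s_i=0$.
If $r>0$, then $g_i$ is a nonzero multiple of $t^{s_i}$ on $(0,r]$, and smoothness at $0$ forces $s_i\in\N$.
Conversely, for $s_i\in\N$ the functions $g_i(t)=t^{s_i}$ satisfy $D$ everywhere.
\end{proof}

\section{Conclusions}

For equational safety, passing from an axiom schema to a single formula with uninterpreted symbols loses nothing.
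In each dimension, every sound schema is a valid formula, and every valid formula has a proof in the uniform substitution calculus with Ch and DU.
The dimension can be quantified as well.
Validity in all dimensions is decidable when no scalar term contains a vector term.
With inner products, no effective calculus can prove exactly the uniformly valid formulas, although each of their instances is provable.

The decision procedure relies on proof search, and no complexity bound is claimed.
It certifies that every instance has a \dL{} proof, but does not produce one proof for all dimensions.
Whether a natural dimension-free calculus is complete, and whether DU derives from the other axioms, is left open.

\appendix
\section{Proofs}\label{app:proofs}

Besides compactness and completeness of first-order logic, three classical results are needed.
\begin{description}
\item[Hermite interpolation.] Over a field $\kappa$ of characteristic $0$, the functionals $\varphi\mapsto\partial^\mu\varphi(p)$ on $\kappa[\zeta_1,\dots,\zeta_r]$, for $p\in\kappa^r$ and $\mu\in\N^r$, are linearly independent.
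So finitely many of them can be given arbitrary values.
\item[Real arithmetic \cite{Tar51}.] An existential sentence that is true in some ordered field is true in $\R$, and the theory of the ordered field $\R$ is decidable.
\item[Polynomial ideals \cite{GTZ88}.] Ideals of $\Q[\lambda_1,\dots,\lambda_e]$ are finitely generated. Membership and primality are decidable from generators.
\end{description}
One elementary fact about power series is used several times.

\begin{lemma}[Pivoting]\label{lem:pivot}
Let $\kappa$ be a subfield of $K((t))$, let $O=\kappa\cap K[[t]]$, and let $I$ be any set.
The $\kappa$-span of $m$ independent rows in $O^I$ has a basis of rows in $O^I$ that contains an $m\times m$ identity submatrix.
Consequently, if $U\subseteq V((t))$ has dimension $d$ over $K((t))$, then $U\cap V[[t]]$ has a $K[[t]]$-basis of $d$ vectors with independent constant terms.
\end{lemma}
\begin{proof}
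Choose an $m\times m$ minor of least order in $t$ and multiply by the inverse of that submatrix.
By Cramer's rule all resulting entries lie in $O$.
For the consequence, scale a basis of $U$ into $V[[t]]$ and write it in coordinates for a basis of $V$.
The identity submatrix shows that the new rows generate $U\cap V[[t]]$ and stay independent at $t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
Show simultaneously, by induction, that $\cS$ holds after all runs of $\alpha$ iff $\cU_\alpha(\cS)$ holds initially.
Only differential equations need an argument.
If $H$ is true initially, there are no runs and both sides hold.
Otherwise $H$ stays false for some positive time, because it defines a closed set.
The solution is analytic.
So each equation $\theta=\eta$ of $A\in\cS$ holds either identically or only at isolated times.
It holds identically iff $\Lie_F^j\theta=\Lie_F^j\eta$ initially for all $j$.
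If all $A^{(m)}$ hold initially, the identically true equations therefore make $A$ true at all times.
If some $A^{(m)}$ fails, then $A$ is false at all sufficiently small positive times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qf}]
First consider a scalar formula $\phi$.
Replace its applications by fresh variables, from the inside out.
Add the hypotheses that two applications of the same $g_\mu$ with equal arguments have equal values.
This is Ackermann's reduction $\phi^\circ$.
If $\phi$ fails in an ordered structure, then $\phi^\circ$ fails in its fraction field, and so in $\R$.
If $\phi^\circ$ fails in $\R$, Hermite interpolation makes $\phi$ fail in a polynomial interpretation.
So all three conditions are equivalent to the validity of $\phi^\circ$, which is decidable.
Instantiating the fresh variables and discharging the hypotheses by the axioms of equality derives $\phi$ from $\phi^\circ$.

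In general, each condition implies the next.
Suppose that $\phi$ fails in an ordered structure.
Let $U\subseteq V$ be spanned by the values of its vector subterms.
Restrict all operations to $U$, follow the vector-valued ones by a linear projection $V\to U$, and define them as $0$ at sites where they are undefined.
No subterm changes its value.
If $U=0$, add a dummy coordinate.
In coordinates, the instance $\phi_n$ for $n=\max(\dim U,1)$ fails in an ordered structure, and so in a polynomial interpretation.
Decidability follows by checking finitely many instances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
Starting from $K$, repeatedly adjoin an indeterminate as the value of each scalar atom that has none, and pass to fractions.
The union $K'$ is purely transcendental over $K$.
Suppose that $S\subseteq K'$ contains the arguments and values of $m_1$ old and $m_2$ new atoms.
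Those of the old atoms generate a subalgebra of $R$ of transcendence degree at least $m_1-c$.
The new values are algebraically independent over $K$.
So $\trdeg S\geq m_1+m_2-c$, which is (G1).

Next, take a basis of $V$ as a basis of $V_0=K'\otimes V$.
Repeatedly adjoin a basis vector as the value of each vector atom that has none.
This gives a field structure on $V'=V_0\oplus W$ that extends the given one.
Here $\J(V')=\J_{\rm old}\oplus\J_{\rm new}$ with $\J_{\rm old}=K'\otimes\J(V)$.
Evaluation maps $\J_{\rm old}$ into $V_0$ and $\J_{\rm new}$ isomorphically onto $W$.

Let $U\subseteq V'$ be finite-dimensional and $U_1=U\cap V_0$.
The kernel of $\val:\Rel(U)\to U/U_1$ lies in $\J_{\rm old}\cap\J(U)\subseteq\J(U_1)$, and has values in $U_1$.
So it suffices to show $\dim\Lambda\leq\dim U_1+c$ for each finite-dimensional $\Lambda\subseteq\J_{\rm old}\cap\Rel(U_1)$.

Choose bases of $U_1$ and $\Lambda$.
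Expand the basis of $\Lambda$ in atoms over $U_1$, and expand the sites and values that occur in the basis of $U_1$.
These are finitely many identities with coefficients in $K'$, and independence of the two bases is witnessed by two nonzero minors.
As $K$ is infinite, the indeterminates can be replaced by elements of $K$ so that these minors and all denominators stay nonzero.
The sites are old and so unchanged.
The result is a subspace $U_1^*\subseteq V$ and a subspace $\Lambda^*\subseteq\Rel(U_1^*)$ of the same dimensions as before.
Now apply (G2) in the given structure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solution}]
\emph{Coordinates.}
For (G2), let $U\subseteq V((t))$ have dimension $d$.
Choose a basis of $U\cap V[[t]]$ by Lemma~\ref{lem:pivot}.
Its constant terms form a basis of a $d$-dimensional $\bar U\subseteq V$.
For a symbol $f$ and $r=l+kd$, these bases give isomorphisms
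\[
\iota:K[[t]]^r\to K[[t]]^l\times(U\cap V[[t]])^k,\qquad\bar\iota:K^r\to K^l\times\bar U^k.
\]
So atoms over $U$ can be written $[f,p,\mu]$ with $p\in K[[t]]^r$, and atoms over $\bar U$ as $[f,a,\mu]$ with $a\in K^r$.
For (G1), use the same notation for scalar symbols, with $r=l$, with identity maps $\iota,\bar\iota$, and with $K$ in place of $V$ as the space of values.
In either case let $\Delta$ be the $K$-space with basis all $[f,a,\mu]$.

\emph{Taylor expansion.}
Define a $K((t))$-linear map $\tau$ from combinations of atoms to $\Delta((t))$ by
\[
\tau[f,p,\mu]=\sum_{\nu\in\N^r}\frac{(p-a)^\nu}{\nu!}\,[f,a,\mu+\nu],\qquad a=p(0).
\]
For $a\in K^r$, define a power series in $\zeta=(\zeta_1,\dots,\zeta_r)$ and $t$ by
\[
\Phi_{f,a}(\zeta,t)=\sum_{i\geq0}\frac1{i!}\,d^if\big(\bar\iota a;\,\iota(a+\zeta)-\bar\iota a,\dots,\iota(a+\zeta)-\bar\iota a\big).
\]
For a scalar symbol $g$ this is $\sum_\nu g_\nu(a)\zeta^\nu/\nu!$.
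Let $\varepsilon:\Delta((t))\to V((t))$ be the coefficientwise extension of $[f,a,\mu]\mapsto(\partial_\zeta^\mu\Phi_{f,a})(0,t)$.
By \eqref{eq:taylor}, the value of $[f,p,\mu]$ in $\fA_F$ is $(\partial^\mu_\zeta\Phi_{f,a})(p-a,t)$.
So $\val=\varepsilon\circ\tau$ by Taylor's formula.
The value of $[f,a,\mu]$ in $\fA$ is $(\partial^\mu_\zeta\Phi_{f,a})(0,0)$.
Therefore:
\begin{quote}
$(*)$ If $\tau\xi\in\Delta[[t]]$ has constant term $\bar\xi$, then $\val\xi\in V[[t]]$ has constant term $\val\bar\xi$.
\end{quote}

\emph{Independent limits.}
Associate with $[f,p,\mu]$ a row indexed by pairs of a symbol and a monomial $\varphi$.
Its entry at $(f,\varphi)$ is $\partial^\mu\varphi(p)$, and its entries for other symbols are $0$.
By Hermite interpolation, a combination of atoms is determined by its row, both over $K((t))$ and over $K$.
By Taylor's formula, $\xi$ and $\tau\xi$ have the same row.

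Now let $m$ independent combinations be given whose rows have entries in $O=\kappa\cap K[[t]]$.
Lemma~\ref{lem:pivot} gives $\xi_1,\dots,\xi_m$ in their $\kappa$-span whose rows lie in $O$ and contain an identity submatrix.
The coefficients of negative powers of $t$ in $\tau\xi_i$ have zero rows, so they vanish.
Thus $(*)$ applies, and the $\bar\xi_i$ are independent because of the identity submatrix.

\emph{(G2).}
Apply this with $\kappa=K((t))$ to $m$ independent elements of $\Rel(U)$, scaled by a power of $t$.
Then $\val\xi_i\in U\cap V[[t]]$, so $\bar\xi_i\in\Rel(\bar U)$.
Hence $m\leq d+c$.

\emph{(G1).}
Apply it to $m$ distinct atoms in $\At(S)$, with $\kappa$ the fraction field of $S$.
The constant terms of elements of $O$ form a subfield $\bar\kappa\subseteq K$.
Lifts of algebraically independent elements are algebraically independent, so $\trdeg\bar\kappa\leq\trdeg S$.
The $\bar\xi_i$ are combinations of finitely many atoms of $\fA$, say $m'$, whose arguments lie in $\bar\kappa$.
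Their rows lie in $\bar\kappa$, and so do their coefficients, by Hermite interpolation over $\bar\kappa$.
Also $\val\xi_i\in O$, so $\val\bar\xi_i\in\bar\kappa$.
The values of the $m'$ atoms thus satisfy $m$ independent linear equations over $\bar\kappa$.
Now (G1) for $\fA$ gives
\[
m'\leq\trdeg\bar\kappa+(m'-m)+c,
\]
and so $m\leq\trdeg S+c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charts}]
A homomorphism supplies witnesses for $\chi_C$.
Conversely, witnesses define a map on $S_0$ and the $u_i$.
Extend it round by round, sending each new indeterminate or basis vector to the value of the corresponding application in the target.
This respects table atoms and pivots by $\chi_C$, and all other atoms by construction.
By multilinearity it is a homomorphism.

Charts can be enumerated because primality and equality in $S_0$ are decidable.
The operations and equality of $\fF_C$, and of its fractions, are computable from $C$.
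A derivation is determined by the finitely many values $\partial\lambda_i\in K$ and $\partial u_i\in V$.
Candidate values define a derivation of $S_0$ iff $\sum_i(\partial\pi/\partial\lambda_i)\,\partial\lambda_i=0$ for each generator $\pi$ of $\mathfrak p$.
In that case extend them round by round, using the chain rule for each new indeterminate or basis vector and the product rules otherwise.
By multilinearity and the product rules, the chain rule then holds everywhere iff it holds for the table atoms and the pivots.
These conditions and those on the variables are finitely many decidable checks.
Since $\fF_C\models A$ is decidable too, the required charts can be enumerated.

A derivation along $F$ sends the value of each term $\theta$ to the value of $\Lie_F\theta$, by induction on $\theta$.
As $S\subseteq K$ and $M\subseteq V$, the equations true in $\fF_C$ are closed under $\Lie_F$.
So $\fF_C\models A$ implies $\fF_C\models A^{(m)}$, and homomorphisms preserve this.
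\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:present}]
Let $\fB$ be $\fA$ or $\fA_F$.
Write $(\tilde R,\tilde M)$ for its carriers and $(\tilde K,\tilde V)$ for their fractions.

\emph{Step 1: vectors.}
Call a subspace of $\tilde V$ \emph{constructible} if it arises from the span of the values of the vector variables in finitely many steps, each of which adjoins the value of one application in $\J$ of the current space.
By (G2), there is a constructible $U$ that minimizes $\dim U-\dim\Rel(U)$.
Choose an $\tilde R$-basis $u_1,\dots,u_d$ of $U\cap\tilde M$.
Choose a basis of $\Rel(U)$ whose coefficients, with respect to the vector atoms, lie in $\tilde R$ and contain an identity submatrix.
Both exist by Lemma~\ref{lem:pivot}, or by Gaussian elimination if $\tilde R$ is a field.
The atoms that index the identity submatrix are the pivots.
The value of each basis element of $\Rel(U)$ lies in $U\cap\tilde M$.
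So the value of each pivot is an $\tilde R$-combination of the $u_i$ and of values of non-pivot atoms.

Let $Y\subseteq\tilde R$ be the finite set consisting of the coefficients of these combinations, the coordinates of all variables, and the coordinates of all sites that occur in these combinations or in the construction of $U$.

\emph{Step 2: scalars.}
Call a subalgebra \emph{constructible} if it arises from $\Q[Y]$ in finitely many steps, each of which adjoins the value of a scalar atom with arguments in the current algebra.
By (G1), there is a constructible $S_0$ that minimizes $\trdeg S_0-|\At(S_0)|$.
Take $\At(S_0)$ as the table.
This defines a chart $C$ and, by Lemma~\ref{lem:charts}, a homomorphism $\fF_C\to\fB$.

\emph{Step 3: injectivity.}
List the non-table scalar atoms $a_1,a_2,\dots$ of $\fF_C$ so that the arguments of each involve only earlier ones.
Suppose that the values in $\fB$ of $a_1,\dots,a_i$ are algebraically independent over $S_0$ and generate over it an algebra $S_i$ with $\At(S_i)=\At(S_0)\cup\{a_1,\dots,a_i\}$.
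Then the image of $a_{i+1}$ is a further atom with arguments in $S_i$.
Adjoining its value gives a constructible algebra with at least one more atom.
By minimality, the transcendence degree grows by one and there is exactly one more atom.
So the homomorphism is injective on $S$.

List the non-pivot vector atoms $b_1,b_2,\dots$ in the same way.
Suppose that the values of $b_1,\dots,b_i$ are independent over $U$ and span with it a space $U_i$ such that
\[
\Rel(U_i)=\Rel(U)\oplus\tilde Kb_1\oplus\dots\oplus\tilde Kb_i.
\]
The image of $b_{i+1}$ is an atom of $\J(U_i)$ that differs from $b_1,\dots,b_i$ and from all pivots.
Every nonzero element of $\Rel(U)$ involves a pivot.
Hence $b_{i+1}\notin\Rel(U_i)$, which means that its value is not in $U_i$.
The space $U_{i+1}$ is constructible and has one more dimension, and $\Rel(U_{i+1})\supseteq\Rel(U_i)\oplus\tilde Kb_{i+1}$.
Minimality forces equality.
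So the basis of $M$ is mapped to a $\tilde K$-independent set, and $\fF_C$ embeds.
Identify it with its image.

\emph{Step 4: invariance, for $\fB=\fA_F$.}
The span $\tilde KM$ contains $U$ and is closed under the multilinear maps at sites of $\fF_C$.
The vectors in $\tilde KM$ whose derivative by $t$ lies in $\tilde KM$ form a $\tilde K$-subspace $W$.
It contains the values of the variables, since their derivatives are values of terms.
By the chain rule, $W$ contains the value of any application at a site of $\fF_C$ whose site and directions have all vector components in $W$.
The sites used to construct $U$ belong to $\fF_C$ by the choice of $Y$.
So $U\subseteq W$ by induction on that construction, and then $M\subseteq W$ by induction on the rounds.

Let $\kappa\subseteq\tilde K$ be the fraction field of $S$.
Choose a $\kappa$-linear map $\rho:\tilde K\to\kappa$ with $\rho(1)=1$, and apply it to $\tilde KM$ coefficientwise in the basis of $M$.
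Put $\partial=\rho\circ d/dt$.
The product and chain rules are linear in the differentiated entries, with coefficients from $\fF_C$. So $\rho$ preserves them.
As $\rho$ fixes the values of terms, $\partial$ is a derivation along $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Let $\fA$ be an interpretation and state, in any dimension, that satisfy $\Gamma$.
Let $U\subseteq\R^n$ be spanned by the values of the vector subterms of $\Gamma$, with basis $u_1,\dots,u_d$.
The vector applications in $\Gamma$ span a subspace $\Lambda\subseteq\Rel(U)$ of dimension at most $c$.
A reduced echelon basis of $\Lambda$ defines at most $c$ pivots and their values, as in Step~1 above.
Let the table consist of the atoms of the scalar applications in $\Gamma$.
Let $S_0\subseteq\R$ be generated by the coefficients just obtained and the coordinates of the values of all subterms of $\Gamma$.
This is a chart $C$ with $\fA\models\chi_C$.

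By induction, every subterm of $\Gamma$ has the same value in $\fF_C$ as in $\fA$, when $S_0^d$ is regarded as a subset of $U$.
For a vector application, this holds because it is an $S_0$-combination of the echelon basis, whose elements have the same values in both structures.
The order of $S_0$ extends to the polynomial ring $S$.
With that order, $\fF_C\models\Gamma$. So $\fF_C\models\cS$ by Lemma~\ref{lem:qf}.

The structure $\fF_C$ is $c$-generic.
For (G1), the values of all but at most $c$ scalar atoms are algebraically independent.
For (G2), all but at most $c$ vector atoms have distinct basis vectors as values, so the kernel of $\val$ has dimension at most $c$.
Hence $\fF_C\models A$ by Lemma~\ref{lem:fields}, and $\fA\models A$ by Lemma~\ref{lem:charts}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equational}]
Apply Steps~2 and~3 of the proof of Lemma~\ref{lem:present}, with $Y$ the set of values of the variables.
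Then $S_0$ is generated by the values of the variables and table atoms, and the image $S$ of $\fF_C$ is the ring of values of all terms.
Let $\mathcal P$ be the polynomial ring over $\Q$ in the variables and all atoms with arguments in $S$.
The values of non-table atoms are algebraically independent over $S_0$.
So the kernel of the evaluation map $\mathcal P\to S$ is generated by its polynomials in the variables and table atoms.
It therefore has a finite list $E=(E_1,\dots,E_m)$ of generators.

\emph{Names.}
For a term $\theta$, let $\hat\theta\in\mathcal P$ result from replacing each outermost application by the atom that it denotes in $\fB$.
For $b\in S$, choose a term $\theta$ with value $b$ whose nesting depth of applications is least, and put $\underline b=\hat\theta$.
Read each atom $[g,p,\mu]$ as the term $g_\mu(\underline{p_1},\dots,\underline{p_l})$.
This is well-founded, since the atoms in $\underline b$ have arguments of smaller least depth.
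All elements of $\mathcal P$ are now terms, with unchanged values in $\fB$. Take $E_\fB=E$.

For every term $\theta$, the formula $E=0\to\theta=\hat\theta$ is valid, by induction on $\theta$.
The only nontrivial case is $g_\mu(\theta_1,\dots,\theta_l)$.
If $\theta_i$ has value $p_i$, then $\hat\theta_i-\underline{p_i}$ lies in the kernel, which $E$ generates.
So $E=0$ implies $\theta_i=\hat\theta_i=\underline{p_i}$, as required.

If $\theta=\eta$ holds in $\fB$, then $\hat\theta-\hat\eta$ lies in the kernel as well.
So $E=0\to A$ is valid for every positive $A$ true in $\fB$, and it is provable by Lemma~\ref{lem:qf}.

\emph{Invariance, for $\fB=\fA_F$.}
The Lie derivative along $z'=\hat F$ maps $\mathcal P$ to itself, up to the ring laws.
This follows by induction on depth, because the chain rule changes the multi-index of an atom but keeps its argument names.
In $\fB$, the term $\Lie_{\hat F}E_i$ has the same value as $\Lie_FE_i$, namely the time derivative of $0$.
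So $\Lie_{\hat F}E=GE$ for some matrix $G$ over $\mathcal P$.

Put $e=\sum_iE_i^2$ and $\gamma=1+\sum_{i,j}G_{ij}^2$.
Then $\Lie_{\hat F}e=2E\cdot GE\leq\gamma e$ by real arithmetic.
Use DG to add fresh scalar variables with $y_1'=-\frac12\gamma y_1$ and $y_2'=\frac12\gamma y_2$, both starting at $1$.
Along the extended system, $y_1y_2$ has Lie derivative $0$, and $ey_1^2$ has Lie derivative $(\Lie_{\hat F}e-\gamma e)y_1^2\leq0$.
The differential invariant rule concludes that $\theta\leq0$ is invariant from $\Lie\theta\leq0$, and likewise for equations.
It derives from DI, DE and the differential axioms including Ch \cite[Theorem~1]{PT18}, \cite[Section~2.3]{PT20}.
So $E=0$ provably implies that $y_1y_2=1$ and $ey_1^2\leq0$ hold throughout, and these imply $E=0$.
Thus $\vdash E=0\to[z'=\hat F]\,E=0$.

Since $\vdash E=0\to F=\hat F$, monotonicity gives $\vdash E=0\to[z'=\hat F](F=\hat F\land E=0)$.
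Axiom DU concludes $\vdash E=0\to[z'=F\dom\lnot H]\,E=0$.
The substitution into DU is admissible, because the only free variables it introduces are those that do not evolve.
\end{proof}

\end{document}
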